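\documentclass[11pt,a4paper]{article}

\usepackage[margin=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{setspace}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\itshape}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\MSE}{\mathrm{MSE}}

\title{{\bf Robustness by Parts:\\ A Short Proof for Log-Adjusted Priors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\onehalfspacing

\vspace{-1.5cm}
\begin{center}
{\bf \large Abstract}
\end{center}
We give a short proof of the theorem of Hamura, Irie and Sugasawa on the posterior mean squared error of log-adjusted shrinkage priors for large observations.
One integration by parts writes each required ratio of posterior moments in terms of expectations of bounded functions of the shrinkage factor, and the limit is found by evaluating those functions at zero.
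The proof needs no dominating function and no result on regular variation.
It covers the beta-type, log-adjusted and iteratively log-adjusted priors together, over the full range of their hyperparameters.
The same identity yields the logarithmic correction to the mean squared error, which is three times the one suggested by an earlier informal calculation.

\section{Introduction}

A shrinkage prior for sparse signals has to remove noise while leaving large observations almost untouched.
The second requirement, tail-robustness, has guided the design of such priors since the horseshoe of \cite{CPS}.
Many priors meet it, and one way to compare them is the rate at which the posterior mean squared error (MSE) about the observation approaches the sampling variance \citep{BDPW}.

Let $y|\theta\sim N(\theta,1)$ and $\theta|u\sim N(0,u)$, and let $\kappa=1/(1+u)$ be the shrinkage factor.
\cite{HIS} introduced the log-adjusted shrinkage prior,
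\begin{equation}\label{LAS}
\pi(\kappa)\propto \kappa^{b-1}(1-\kappa)^{a-1}(1-\log\kappa)^{-(1+\gamma)},\qquad 0<\kappa<1.
\end{equation}
Their main result, Theorem~2 of that paper, states that the posterior MSE exceeds one by $2(1+b)(1+2b)/y^2$ to first order as $|y|\to\infty$.
It supports the choice $b=0$, at which the beta prior is improper but (\ref{LAS}) is proper for $\gamma>0$.

The proofs of such results known to us first find the asymptotic size of several integrals and then divide.
\cite{HIS} differentiate the marginal likelihood twice, rescale the local variance, and normalize three integrals by a slowly varying function.
They then build dominating functions on two ranges, one of which requires a uniform bound on a ratio of logarithms, and obtain gamma integrals in the limit.
Alternatively, one can quote an Abelian theorem for regularly varying densities \citep{BKS,BGT}, as \cite{BDPW} do for the horseshoe+ prior.
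This moves the uniform estimate into the quoted theorem.
Estimates of the same kind, in the form of Potter's bounds, also underlie the recent tail analysis of \cite{KDV}.

In this paper, we compute the ratios without estimating the size of the integrals.
The proof has two ingredients: an exact integration-by-parts identity, and the fact that the posterior of $\kappa$ concentrates at zero.
Each takes one displayed formula to verify.
The log-term enters the identity only through $(1+\gamma)/(1-\log\kappa)$, which is bounded and vanishes at zero, so no uniform estimate remains to be proved.

Both ingredients have a history.
Integration by parts in the mixing variable is standard in minimax estimation \citep{Straw,FSW}, and \cite{MS} apply it to a prior with a logarithmic factor in the case of unknown variance.
Our multiplier $\kappa(1-\kappa)$ comes from the Stein identity for the beta distribution \citep[see][]{DZ}.
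\cite{HIS} themselves integrate by parts, after modifying the prior near $u=0$, in an informal derivation of higher-order terms.
Concentration bounds for $\kappa$ appear in \cite{DG} and \cite{BDPW}.
Our contribution is to observe that these two facts suffice for the whole theorem, and to obtain the next term from them rigorously.

The paper is arranged as follows.
Section~\ref{sec:main} states the main theorem and then two complements for iterated logarithms, on the next term of the MSE and on the prior density of $\theta$.
Section~\ref{sec:disc} discusses the scope of the method.
The proofs are collected in the Appendix.
That of the main theorem is Appendix~\ref{app:main}, which depends on no other section of the Appendix.

\section{Tail-Robustness of Log-Adjusted Priors}\label{sec:main}

\subsection{The prior and its posterior mean squared error}

As in the theory of \cite{HIS}, the global scale is fixed at one.
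The coordinates of a normal means problem are then independent, so one observation $y$ is enough.
We consider priors of the form
\begin{equation}\label{prior}
\pi(\kappa)\propto\kappa^{b-1}(1-\kappa)^{a-1}\ell(\kappa),\qquad a>0,\quad b\ge0,
\end{equation}
or equivalently $\pi(u)\propto u^{a-1}(1+u)^{-(a+b)}\ell(1/(1+u))$, under the following condition.
\begin{itemize}
\item[(C)] The function $\ell$ is positive, bounded and continuously differentiable on $(0,1]$, and $\eta(\kappa)=\kappa\ell'(\kappa)/\ell(\kappa)\to0$ as $\kappa\downarrow0$.
\end{itemize}
With $\eta(0)=0$, the function $\eta$ is continuous on $[0,1]$.
The prior (\ref{LAS}) satisfies (C) for every $\gamma\ge-1$, because in that case
\[
\ell(\kappa)=(1-\log\kappa)^{-(1+\gamma)}\le1
\qquad\text{and}\qquad
\eta(\kappa)=\frac{1+\gamma}{1-\log\kappa}.
\]
Write $\MSE_\pi(\theta|y)=E_\pi[(\theta-y)^2|y]$.

\begin{thm}\label{thm:main}
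If the prior (\ref{prior}) satisfies {\rm (C)}, then, as $|y|\to\infty$,
\begin{equation}\label{MSE}
\MSE_\pi(\theta|y)=1+\frac{2}{y^2}(1+b)(1+2b)+o\Big(\frac1{y^2}\Big).
\end{equation}
In particular, (\ref{MSE}) holds for the log-adjusted prior ($a>0$, $b\ge0$, $\gamma>0$) and for the beta-type prior ($a>0$, $b>0$, $\gamma=-1$).
\end{thm}

\noindent
The last sentence is Theorem~2 of \cite{HIS} in full.
The proof does not use the propriety of the prior, since the posterior is always proper under (C).

\subsection{Iterated logarithms and the next term}

For $z\ge1$, put $f_0(z)=z$ and $f_j(z)=1+\log f_{j-1}(z)$ for $j\ge1$.
The iteratively log-adjusted prior of \cite{HIS}, with order $L\ge1$ and $\gamma>0$, is (\ref{prior}) with $\ell$ equal to
\[
\ell_L(\kappa)=\frac{g_L(\kappa)}{f_L(1/\kappa)^{\gamma}},
\qquad\text{where}\quad
g_j(\kappa)=\frac1{f_1(1/\kappa)\cdots f_j(1/\kappa)}.
\]
We denote this prior by $\pi_L$, so that $\pi_1$ is (\ref{LAS}).
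Differentiation (Appendix~\ref{app:log}) shows that the corresponding function $\eta$ is
\begin{equation}\label{etaL}
\eta_L=g_1+\dots+g_{L-1}+(1+\gamma)g_L .
\end{equation}
Since $\ell_L\le1$ and $0<g_j(\kappa)\le1/(1-\log\kappa)$, condition (C) holds and Theorem~\ref{thm:main} applies to $\pi_L$.
The proof of that theorem also leads to a sharper statement.

\begin{thm}\label{thm:second}
Fix $a>0$, $b\ge0$, $\gamma>0$ and $L\ge1$. As $|y|\to\infty$,
\begin{equation}\label{second}
\MSE_{\pi_L}(\theta|y)=1+\frac2{y^2}\Big\{(1+b)(1+2b)+(3+4b)\,\eta_L\Big(\frac2{y^2}\Big)+O\Big(\frac1{\log^2|y|}\Big)\Big\}.
\end{equation}
Moreover, $\MSE_{\pi_{L+1}}(\theta|y)<\MSE_{\pi_L}(\theta|y)$ for all sufficiently large $|y|$.
\end{thm}

\noindent
Every summand of $\eta_L$ is of larger order than the remainder in (\ref{second}).
For comparison, Theorem~4 of \cite{HIS} concerns $b=0$ and reads, in our notation,
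\[
\MSE_{\pi_L}(\theta|y)=1+\frac2{y^2}\Big\{1-\frac{3a}{y^2}+\eta_L\Big(\frac1{1+y^2/2}\Big)\Big\}+o\Big(\frac1{y^2}\Big).
\]
This statement is correct and follows from Theorem~\ref{thm:main}, because the last two terms in braces tend to zero and are absorbed by the remainder.
Those authors point this out, and they describe their derivation of the two terms as informal.
Theorem~\ref{thm:second} shows that, once the remainder is small enough to determine it, the coefficient of $\eta_L$ at $b=0$ is three rather than one.
The two arguments of $\eta_L$ give values that differ only by $O(1/y^2)$; see (\ref{lip}).

\subsection{The prior density of the signal}

The same two ingredients give the tail of the prior density of $\theta$.
We record this with the other properties in Theorem~1 and the first part of Theorem~3 of \cite{HIS}.

\begin{thm}\label{thm:dens}
Let $a>0$, $b\ge0$, $\gamma>0$ and $L\ge1$. The marginal prior $\pi_L(\theta)$ has the following properties.
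\begin{itemize}
\item[1.] It is proper.
\item[2.] If $a\le1/2$, then $\pi_L(\theta)\to\infty$ as $\theta\to0$.
\item[3.] The function $S(|\theta|)=|\theta|^{2b+1}\pi_L(\theta)$ is slowly varying, that is, $S(vM)/S(M)\to1$ as $M\to\infty$ for each $v>0$.
\end{itemize}
\end{thm}

\section{Discussion}\label{sec:disc}

The slowly varying factor cancels from the leading term of the MSE, and the present proof saves work by never computing its effect on the marginal likelihood.
It therefore does not give an asymptotic equivalent of the marginal likelihood itself.
It also requires a differentiable $\ell$, which Abelian theorems do not.
Neither restriction affects the theorems stated above.

The ordering in Theorem~\ref{thm:second} is asymptotic.
The difference $\eta_{L+1}(2/y^2)-\eta_L(2/y^2)$ is negative only when $f_{L+1}(y^2/2)>1+1/\gamma$, which can require extremely large observations.
The ordering also concerns only the posterior MSE at a fixed global scale.
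For worst-case risk with an optimized global scale, heavier tails need not be better \citep{Han}.

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{section}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\thelem}{A\arabic{lem}}

\begin{center}
{\bf\Large Appendix}
\end{center}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We begin with the concentration at zero.

\begin{lem}\label{lem:conc}
Let $w$ be positive and integrable on $(0,R)$, where $0<R\le\infty$, and for $s>0$ let $X_s$ have density proportional to $w(x)e^{-sx}$.
If $\varphi$ is bounded and continuous on $[0,R)$, then $E[\varphi(X_s)]\to\varphi(0)$ as $s\to\infty$.
\end{lem}

\begin{proof}
It suffices to show that $X_s\to0$ in probability. For $0<\delta<R$,
\[
P(X_s>\delta)\le\frac{e^{-s\delta}\int_0^Rw(x)\,dx}{e^{-s\delta/2}\int_0^{\delta/2}w(x)\,dx}\to0. \qedhere
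\]
\end{proof}

Let $s=y^2/2$. For $\alpha>0$, let $E_\alpha$ be the expectation under the probability density
\[
p_\alpha(\kappa)\propto\kappa^{\alpha-1}(1-\kappa)^{a-1}\ell(\kappa)e^{-s\kappa},\qquad0<\kappa<1,
\]
and put $r_\alpha=sE_\alpha[\kappa]$.
Since $p_{\alpha+1}\propto\kappa p_\alpha$, we have $sE_\alpha[\kappa\varphi(\kappa)]=r_\alpha E_{\alpha+1}[\varphi(\kappa)]$ for bounded $\varphi$.

The function $\kappa(1-\kappa)p_\alpha(\kappa)$ vanishes at both ends of $(0,1)$, because $\alpha,a>0$ and $\ell$ is bounded.
Its derivative is $\{(\alpha+\eta(\kappa)-s\kappa)(1-\kappa)-a\kappa\}p_\alpha(\kappa)$, which therefore integrates to zero. That is,
\begin{equation}\label{key}
r_\alpha\,E_{\alpha+1}[1-\kappa]=E_\alpha\big[(\alpha+\eta(\kappa))(1-\kappa)-a\kappa\big].
\end{equation}
Both functions in square brackets are continuous on $[0,1]$ and free of $s$, and their values at zero are $1$ and $\alpha$.
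By Lemma~\ref{lem:conc}, $r_\alpha\to\alpha$ as $s\to\infty$.

Finally, $y|\kappa\sim N(0,1/\kappa)$, so the posterior density of $\kappa$ is $p_c$ with $c=b+1/2$.
Also $\theta|y,\kappa\sim N((1-\kappa)y,1-\kappa)$, so $E[(\theta-y)^2|y,\kappa]=1-\kappa+2s\kappa^2$.
Hence
\begin{equation}\label{exact}
s\{\MSE_\pi(\theta|y)-1\}=sE_c[\kappa(2s\kappa-1)]=r_c(2r_{c+1}-1).
\end{equation}
The right side tends to $c(2c+1)=(1+b)(1+2b)$, which proves (\ref{MSE}). \qed

\section{Derivatives of the iterated logarithms}\label{app:log}

The chain rule gives $f_j'(z)=1/\{f_0(z)\cdots f_{j-1}(z)\}$ for $j\ge1$. Therefore
\begin{equation}\label{der}
\kappa\frac{d}{d\kappa}\log f_j(1/\kappa)=-g_j(\kappa)
\qquad\text{and}\qquad
\kappa g_j'=g_j(g_1+\dots+g_j),
\end{equation}
and (\ref{etaL}) follows.
Since every $f_j\ge1$, we have $0<g_j\le g_1\le1$, so that $0\le\kappa g_j'\le jg_1^2=j\kappa g_1'$.
Integrating, we obtain a constant $B$, depending only on $L$ and $\gamma$, such that
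\begin{equation}\label{lip}
|\eta_L(\kappa)-\eta_L(\tilde\kappa)|\le B|g_1(\kappa)-g_1(\tilde\kappa)|\le B|\log(\kappa/\tilde\kappa)|,
\qquad \kappa,\tilde\kappa\in(0,1].
\end{equation}
Each $f_j(z)$ tends to infinity with $z$, and $f_{j+1}\le f_j$ because $1+\log z\le z$.
Thus, as $\kappa\downarrow0$,
\begin{equation}\label{order}
\frac{g_{j+1}(\kappa)}{g_j(\kappa)}\to0
\qquad\text{and}\qquad
\frac{g_j(\kappa)}{g_1(\kappa)^2}\ge\frac{f_1(1/\kappa)}{\{1+\log f_1(1/\kappa)\}^{j-1}}\to\infty .
\end{equation}

\section{Proof of Theorem \ref{thm:second}}

We keep the notation of Appendix~\ref{app:main}, with $\ell=\ell_L$ and $s\ge1$.
Fix $\alpha\ge1/2$, and put $\lambda=1+\log s$ and $T=s\kappa$.
We already know that $E_\alpha[\kappa]$ and $E_{\alpha+1}[\kappa]$ are $O(1/s)$, so (\ref{key}) gives
\begin{equation}\label{r1}
r_\alpha=\alpha+E_\alpha[\eta_L(\kappa)]+O(1/s).
\end{equation}

We next replace $\kappa$ by $1/s$ in this expectation.
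Let $F=1-\log\kappa\ge1$. Then $\lambda=F+\log T$, and
\[
g_1(\kappa)-g_1(1/s)=\frac1F-\frac1\lambda=\frac{\log T}{\lambda^2}\Big(1+\frac{\log T}{F}\Big).
\]
By (\ref{lip}), there is a constant $B'$, depending only on $L$ and $\gamma$, such that
\[
\lambda^2|\eta_L(\kappa)-\eta_L(1/s)|\le B(|\log T|+\log^2T)\le B'(T+T^{-1/4}).
\]
The expectation of the right side stays bounded as $s\to\infty$.
Indeed, $E_\alpha[T]=r_\alpha\to\alpha$, while $p_{\alpha-1/4}\propto T^{-1/4}p_\alpha$ and Jensen's inequality give
\[
E_\alpha[T^{-1/4}]=\frac{E_\alpha[T^{3/4}]}{r_{\alpha-1/4}}\le\frac{r_\alpha^{3/4}}{r_{\alpha-1/4}}\to\frac{\alpha^{3/4}}{\alpha-1/4}.
\]
Writing $\varepsilon=\eta_L(1/s)=O(1/\lambda)$, we conclude from (\ref{r1}) that $r_\alpha=\alpha+\varepsilon+O(\lambda^{-2})$.
Substitution in (\ref{exact}), with $\alpha=c$ and $\alpha=c+1$, yields
\begin{align*}
s\{\MSE_{\pi_L}(\theta|y)-1\}
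&=(c+\varepsilon)(2c+1+2\varepsilon)+O(\lambda^{-2})\\
&=(1+b)(1+2b)+(3+4b)\varepsilon+O(\lambda^{-2}),
\end{align*}
which is (\ref{second}).

For the last assertion, (\ref{etaL}) and (\ref{order}) give $\eta_{L+1}-\eta_L=(1+\gamma)g_{L+1}-\gamma g_L\sim-\gamma g_L$ at zero.
They also give $\lambda^{-2}=g_1(1/s)^2=o(g_L(1/s))$. Hence
\[
s\{\MSE_{\pi_{L+1}}(\theta|y)-\MSE_{\pi_L}(\theta|y)\}\sim-(3+4b)\gamma\,g_L(1/s)<0,
\]
and the proof is complete. \qed

\section{Proof of Theorem \ref{thm:dens}}

The arguments for the first two properties are essentially those of \cite{HIS} and are included for completeness.

\subsection*{Propriety}

By (\ref{der}), the derivative of $f_L(1/\kappa)^{-\gamma}$ is $\gamma\ell_L(\kappa)/\kappa$, so $\int_0^1\kappa^{-1}\ell_L(\kappa)\,d\kappa=1/\gamma$.
The kernel in (\ref{prior}) is at most $2\ell_L(\kappa)/\kappa$ on $(0,1/2]$ and at most $2(1-\kappa)^{a-1}$ on $[1/2,1)$.
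It is therefore integrable.

\subsection*{Behavior at the origin}

Let $t=\theta^2/2$, $c=b+1/2$ and $x=1/u$, so that $\kappa=x/(1+x)$.
Then $\pi_L(\theta)$ is a constant multiple of
\[
Q(t)=\int_0^\infty w(x)e^{-tx}dx,\qquad w(x)=x^{c-1}(1+x)^{-(a+b)}\ell_L\Big(\frac{x}{1+x}\Big).
\]
As $x\to\infty$, $w(x)\sim x^{-a-1/2}$.
If $a\le1/2$, monotone convergence gives $Q(t)\to\infty$ as $t\downarrow0$.

\subsection*{Behavior in the tails}

For $t>0$, the function $xw(x)e^{-tx}$ vanishes at $0$ and at $\infty$.
Its derivative is $\{h(x)-tx\}w(x)e^{-tx}$, where $h(x)=c-(a+b)\kappa+(1-\kappa)\eta_L(\kappa)$ is bounded and continuous on $[0,\infty)$, with $h(0)=c$.
Consequently,
\[
-\frac{tQ'(t)}{Q(t)}=\frac{\int_0^\infty h(x)w(x)e^{-tx}dx}{\int_0^\infty w(x)e^{-tx}dx}\to c
\qquad\text{as } t\to\infty,
\]
by Lemma~\ref{lem:conc} with the integrable weight $w(x)e^{-x}$ and $s=t-1$.
Since $S(|\theta|)$ is a constant multiple of $t^cQ(t)$, for each fixed $v>0$,
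\[
\log\frac{S(v|\theta|)}{S(|\theta|)}=\int_t^{v^2t}\Big\{c+\frac{zQ'(z)}{Q(z)}\Big\}\frac{dz}{z}\to0
\]
as $|\theta|\to\infty$. \qed

\end{document}
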